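# Singular Points of the 3D Guiding Vector Field under Gain Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3D guiding vector field for path following is built from two surface functions and two gains. We ask how few singular points it can have when the functions are chosen first and the gains are tuned afterwards. We consider smooth, radially unbounded pairs of functions whose zero sets are regular surfaces meeting transversally along a closed path, and we require the singular points to be hyperbolic. If the ratio of the gains stays in a compact subset of $(0,\infty)$, the minimum is $2t+1$, where $t$ is the tunnel number of the path. Otherwise it is $2s+1$, where $s$ is a knot invariant defined by the closed surfaces containing the path. For alternating and fibered knots of genus $g$, the second number equals $8g+1$. Thus the $(2,2g+1)$ torus knot needs three singular points for any bounded amount of tuning, and $8g+1$ for free tuning. Both minima are attained by designs with almost global convergence. We also find the two minima for unbounded paths whose surface functions are affine outside a ball.

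## 1. Introduction

In vector-field-based path following, a curve is written as an intersection of surfaces, and a robot is steered along a field assembled from their normals [2, 3]. Yao and Cao [1] analyze this field in 3D, with one gain for each surface. Under their assumptions, trajectories approach either the desired path or the singular set, where the field vanishes. Singular points matter even when they are unstable, because the normalized field and the heading command are undefined there.

Later studies show that these points cannot simply be designed away. Yao, Lin, Anderson and Cao [4] prove that global convergence to a closed path in Euclidean space is impossible, and that singular points must exist. They can be removed by adding a virtual coordinate [5]. A recent smooth field of a different form drives almost all trajectories into a thin tube around the path [6]. These results do not say how many singular points are necessary, or whether the gains affect that number.

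The closest counting result we know comes from electrostatics. Lipton [7] shows that a Morse electric potential of a charged knot with tunnel number $t$ has at least $2t+2$ critical points, including infinity. Related handle counts for knot exteriors appear in [8], and Morse functions for which a knot consists of two flow lines are used in [9]. Each of these counts concerns one function at a time. In [1], a single pair of surfaces produces a whole family of Lyapunov functions, indexed by the gain ratio.

In this paper, we determine the least number of hyperbolic singular points that can be guaranteed over such a family. Under the assumptions of Section 2, the contributions are as follows:

1) *The minimum is found for every knot type and every set of gain ratios.* For a given path it takes at most two values. The lower bound $2t+1$ is essentially Lipton's argument. The main results are the matching bounds for unlimited ratios.

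2) *Unequal gains detect the genus of a closed path.* Beyond an explicit ratio, at least $8g+1$ singular points are present if all are hyperbolic.

3) *One pair of surfaces attains the unlimited-ratio minimum for all positive gains at once,* with almost global convergence for each choice.

Section 2 states the problem and the main theorem, and Section 3 relates singular points to handles. Sections 4 and 5 treat limited and unlimited ratios. Section 6 gives examples and Section 7 concludes. A topological lemma is proved in the Appendix.

## 2. Problem Formulation

Smooth means $C^\infty$, homology has rational coefficients, and $S^3=\mathbb R^3\cup\{\infty\}$. We consider two kinds of desired path $\mathcal P\subset\mathbb R^3$. A *closed path* is a smoothly embedded circle. A *long path* is a smoothly and properly embedded line that coincides with a straight line outside a ball. In both cases the closure of $\mathcal P$ in $S^3$ is a knot, whose invariants we attribute to $\mathcal P$.

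Given a smooth map $\phi=(\phi_1,\phi_2):\mathbb R^3\to\mathbb R^2$ and gains $k_1,k_2>0$, the vector field of [1] is

$$\chi=\tau-k_1\phi_1n_1-k_2\phi_2n_2,\qquad n_i=\nabla\phi_i,\quad \tau=n_1\times n_2. \tag{1}$$

Its singular set is $\mathcal C=\{\chi=0\}$, and its Lyapunov function is

$$V=\tfrac12(k_1\phi_1^2+k_2\phi_2^2).$$

We write $\xi=(x,y,z)$, and denote the smaller and larger gains by $k_{\min}$ and $k_{\max}$.

**Assumption 1.** $\phi^{-1}(0)=\mathcal P$, and $\tau\ne0$ on $\mathcal P$.

**Assumption 2.** For a closed path, $\|\phi(\xi)\|\to\infty$ as $\|\xi\|\to\infty$. For a long path, $\phi$ is affine outside a ball.

**Assumption 3.** $n_i\neq0$ on $\{\phi_i=0\}$ for $i=1,2$.

We call such a map $\phi$ a *description* of $\mathcal P$. Assumptions 1 and 3 say that the path is the transverse intersection of two regular surfaces. For a long path, Assumption 2 says that straight-line guidance is used far away.

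For a closed path with finite $\mathcal C$, Assumption 2 follows from the third assumption of [1]. That assumption gives $\|\nabla V\|\ge a>0$ outside a ball $B$. Since $V\ge0$, unit-speed steepest descent from $\xi$ reaches $B$ within time $V(\xi)/a$. Hence $V(\xi)\ge a\operatorname{dist}(\xi,B)$.

A singular point is *hyperbolic* if the Jacobian of $\chi$ there has no eigenvalue on the imaginary axis. Its *index* is the number of eigenvalues with positive real part, and it is a *saddle* if the index is 1 or 2.

**Problem.** Let $I\subset(0,\infty)$ be nonempty. Find the least number $m(\mathcal P,I)$ such that some description of $\mathcal P$ has at most that many singular points, all hyperbolic, whenever $k_1/k_2\in I$.

We call $I$ *limited* if $I\subset[1/\varrho,\varrho]$ for some $\varrho$, and *unlimited* otherwise.

To state the answer we need some invariants. We use the standard correspondence between Morse functions and handle decompositions, including reordering of handles and cancellation of superfluous 0- and 3-handles [10]. For a compact polyhedron $A\subset S^3$, let $E(A)$ be the complement of an open regular neighborhood of $A$.

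For a compact orientable 3-manifold $X$, let $\mathfrak g(X)$ be the least number of 1-handles in a handle decomposition of $X$. This is the Heegaard genus, taken with the whole boundary on one side and summed over components. Suppose $X$ is connected and $\partial X$ is a connected surface of genus $p$. Turning a minimal decomposition upside down builds $X$ from a collar of $\partial X$ with

$$\mathfrak g(X)-p\ \text{ 1-handles},\qquad \mathfrak g(X)\ \text{ 2-handles},\qquad\text{one 3-handle}. \tag{2}$$

For a knot $\mathcal K$ we use the following numbers.

- The *genus* $g$ is the least genus of a Seifert surface. The *free genus* $g_f$ is the least genus of a Seifert surface whose exterior is a handlebody.
- The *tunnel number* is $t=\mathfrak g(E(\mathcal K))-1$.
- The *1-bridge genus* $b$ is the least genus of a Heegaard splitting of $S^3$ in which $\mathcal K$ meets each handlebody in one boundary-parallel arc [11].
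- Consider the closed connected surfaces $S\subset S^3$ that contain $\mathcal K$ as a separating curve, and let $X_\pm$ be the two compact regions bounded by $S$. We define
$$s=\min_S\big(\mathfrak g(X_+)+\mathfrak g(X_-)\big). \tag{3}$$

**Theorem 1.** *For descriptions satisfying Assumptions 1–3, the value of $m(\mathcal P,I)$ is given by the following table.*

| | $I$ limited | $I$ unlimited |
|---|---|---|
| closed path | $2t+1$ | $2s+1$ |
| long path | $2b$ | $2s$ |

*Each value is attained by a description such that, whenever $k_1/k_2\in I$, all singular points are saddles and almost every solution of $\dot\xi=\chi(\xi)$ converges to $\mathcal P$.*

**Corollary 1.** *Every knot satisfies $4g\le s\le4g_f$. For an alternating or fibered knot and unlimited $I$, the minimum is therefore $8g+1$ for a closed path and $8g$ for a long path.*

*Proof.* A surface $S$ in (3) is the union of two Seifert surfaces, so its genus $p$ is at least $2g$. Since $\mathfrak g(X_\pm)\ge\dim H_1(X_\pm)=p$, we get $s\ge4g$.

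Conversely, thicken a Seifert surface realizing $g_f$. The boundary of the thickening contains the knot as a separating curve, and both sides are handlebodies of genus $2g_f$. Hence $s\le4g_f$.

Finally, $g_f=g$ for fibered knots, by taking the fiber. The same holds for alternating knots, because Seifert's algorithm gives a surface with handlebody exterior, and this surface has minimal genus for an alternating diagram [13]. ∎

## 3. Analysis of the Singular Set

The field (1) is not a gradient, but its singular points behave like those of $-\nabla V$. The second half of the next proof is the classical inertia argument.

**Lemma 1.** *Under Assumption 1, $\mathcal C$ is the set of critical points of $V$ outside $\mathcal P$. Such a point is hyperbolic if and only if it is nondegenerate for $V$, and its index is then its Morse index.*

*Proof.* Outside $\mathcal P$, set $w=(\phi_1n_2-\phi_2n_1)/(2V)$. Then $\nabla V\times w=\tau$, so

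$$\chi=-(\mathrm{Id}+J)\nabla V,$$

where $J$ is the skew-symmetric matrix with $Jv=w\times v$. The matrix $\mathrm{Id}+J$ is invertible, which proves the first claim.

At a singular point the Jacobian is $-(\mathrm{Id}+J)H$, where $H$ is the Hessian of $V$. If $H$ is singular, the point is not hyperbolic. Suppose $H$ is invertible and $(\mathrm{Id}+aJ)Hv=i\omega v$, with $a\in[0,1]$ and $\omega\in\mathbb R$. Multiplying by $(Hv)^*$ and taking real parts gives $\|Hv\|^2=0$, so $v=0$. Thus no eigenvalue meets the imaginary axis as $a$ goes from 0 to 1. ∎

In particular, composing $\phi$ with a diffeomorphism of $\mathbb R^3$ preserves the number, hyperbolicity and indices of the singular points. For closed paths it therefore suffices to describe one path of each knot type.

**Lemma 2.** *Under Assumptions 1 and 2, if $\mathcal C$ consists of finitely many saddles, then almost every trajectory converges to $\mathcal P$.*

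*Proof.* We have $\dot V=-\|\nabla V\|^2$. By LaSalle's theorem, a bounded trajectory converges to $\mathcal P$ or to one saddle. The stable manifolds of the saddles have measure zero. For a closed path, all forward trajectories are bounded.

For a long path, the bound on $V$ bounds the distance to the straight line. Outside a ball, $\tau$ equals a constant $\tau_0\neq0$ parallel to that line, and $\tau_0^\top\dot\xi=\|\tau_0\|^2$. An unbounded trajectory therefore eventually stays outside the ball. There $\dot\phi=-N^\top NK\phi$, with $K=\operatorname{diag}(k_1,k_2)$ and constant $N=(n_1,n_2)$ of rank two. So the trajectory converges to $\mathcal P$. ∎

**Lemma 3.** *Let $\mathcal P$ be closed, let Assumptions 1 and 2 hold, and let $\mathcal C$ consist of finitely many hyperbolic points, $c_j$ of them of index $j$. Then*

$$|\mathcal C|=2(c_0+c_2)-1=2(c_1+c_3)+1. \tag{4}$$

*Let $\ell>0$ be a regular value of $V$, and let $W\supset\mathcal P$ be a union of components of $\{V\le\ell\}$. Then*

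$$c_1\ge\dim H_1(W,\mathcal P),\qquad c_2\ge\dim H_2(W,\mathcal P)+\mathfrak g(S^3\setminus\operatorname{int}W). \tag{5}$$

*Proof.* A small sublevel set of $V$ is a solid torus around $\mathcal P$. A large one is a deformation retract of $\mathbb R^3$, so its boundary is a sphere. By Alexander's theorem, both sides of this sphere in $S^3$ are balls. Comparing Euler characteristics gives $c_0-c_1+c_2-c_3=1$, and (4) follows.

By the Morse inequalities, $W$ contains at least $\dim H_j(W,\mathcal P)$ singular points of index $j$.

Let $X=S^3\setminus\operatorname{int}W$. On a collar of $\partial X$, compose $V$ with a function of positive derivative so that its minimum over $X$ is taken exactly on $\partial X$. This creates no critical points. Then $-V$ builds $X$ from the ball at infinity, with one 1-handle for each singular point of index 2 in $X$. There are therefore at least $\mathfrak g(X)$ such points. ∎

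The next lemma transfers results between the two kinds of path.

**Lemma 4.** *A description of a long path yields a description of a closed path of the same knot type. For all gains, the new singular set consists of a copy of the old one, with the same hyperbolicity and indices, and one additional saddle.*

*Proof.* The map $\phi^0=(z,\ x^2+y^2-1)$ describes a circle. For all gains, its only singular point is the origin, where the Hessian of $V$ is $\operatorname{diag}(-2k_2,-2k_2,k_1)$. Near a point of the circle, choose positively oriented coordinates $\zeta$ in which $\phi^0=(\zeta_1,\zeta_2)$.

After an orientation-preserving affine change of variables, the given description satisfies $\phi(\zeta)=(\zeta_1,\zeta_2)$ outside a ball. For small $a>0$, replace $\phi^0$ inside the chart by $a\phi(\zeta/a)$. This ties the knot into the circle and preserves Assumptions 1–3. Inside the chart, $V$ is a rescaled copy of the Lyapunov function of $\phi$, so Lemma 1 applies. ∎

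## 4. Limited Gain Ratios

We first restate the definition of $b$. A handlebody with a boundary-parallel arc is a ball with an unknotted arc, together with some 1-handles. View $E(\mathcal K)$ as a cobordism between two meridional annuli, with a product structure on its sides. Then $b$ is the least $j$ for which this cobordism consists of $j$ 1-handles followed by $j$ 2-handles.

**Proposition 1.** *For any description and any gains, if all singular points are hyperbolic, then $|\mathcal C|\ge2t+1$ for a closed path and $|\mathcal C|\ge2b$ for a long path.*

*Proof.* We may assume that $\mathcal C$ is finite. For a closed path, take a small sublevel set as $W$ in Lemma 3. This gives $c_2\ge t+1$, and (4) completes the argument, as in [7].

For a long path, choose affine coordinates in which $2V=x^2+y^2$ outside a ball. Remove a small open sublevel set of $V$ from a large cylinder $\{x^2+y^2\le a^2,\ |z|\le a\}$. The result is the cobordism just described. The function $V$ is Morse on it and has product form near its sides. Cancel all 0- and 3-handles. By the Euler characteristic, equally many 1- and 2-handles remain, and there are at least $b$ of each. ∎

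**Proposition 2.** *For every $\varrho\ge1$ there is a description such that, whenever $k_{\max}/k_{\min}\le\varrho$, the singular set consists of exactly $2t+1$ saddles for a closed path, or $2b$ saddles for a long path.*

*Proof.* We construct $\phi$ in polar form. For a long path, take the straight line to be the $z$-axis.

*The modulus.* We choose a function $r\ge0$ that vanishes exactly on $\mathcal P$, is Morse elsewhere, and equals $\|\eta\|$ in a tube around $\mathcal P$ with normal coordinate $\eta\in\mathbb R^2$.

For a closed path, apply (2) to $E(\mathcal P)$, place the maximum at $\infty$, and reparametrize the values so that $r$ is proper. There are then $t$ critical points of index 1 and $t+1$ of index 2.

For a long path, use the cobordism above. There are $b$ critical points of each of these indices, and we can take $r=\sqrt{x^2+y^2}$ and $\eta=(x,y)$ outside a compact set.

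*The argument.* Prescribe $\theta=\arg\eta$ in the tube and, for a long path, $\theta=\arg(x,y)$ outside a compact set. Twist $\eta$ along a bounded part of $\mathcal P$ so that $\theta$ has degree zero on the longitude that is null-homologous in the knot exterior. Then $\theta$ extends to a smooth map $\mathbb R^3\setminus\mathcal P\to\mathbb R/2\pi\mathbb Z$.

Choose the extension constant near each critical point of $r$ and, for a closed path, near $\infty$. By Sard's theorem, after adding a constant, all multiples of $\pi/2$ are regular values of $\theta$.

*Steepening.* There is a compact set $Z$, disjoint from $\mathcal P$ and from the critical points of $r$, with the following property: outside $Z\cup\mathcal P$, either $\theta$ is locally constant or $dr\wedge d\theta\ne0$. Choose a diffeomorphism $\kappa$ of $[0,\infty)$, equal to the identity near $0$ and near $\infty$, such that

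$$2\,\frac{\kappa'(r)}{\kappa(r)}\,\|\nabla r\|>\varrho\,\|\nabla\theta\|\quad\text{on }Z. \tag{6}$$

For a closed path put $\tilde r=\kappa(r)$. For a long path put $\tilde r=\sigma(z)\kappa(r)+(1-\sigma(z))r$. Here $\sigma$ is a compactly supported cutoff, equal to 1 on a slab that contains $Z$ and outside which $(r,\theta,z)$ are cylindrical coordinates. Then $\phi=\tilde r(\cos\theta,\sin\theta)$ is a description.

We have $2V=\tilde r^2q(\theta)$, where $q=k_1\cos^2\theta+k_2\sin^2\theta$ and $|q'/q|\le\varrho$. Hence

$$d\log V=2\,d\log\tilde r+(q'/q)\,d\theta.$$

This form is nonzero on $Z$ by (6). It is also nonzero wherever $d\tilde r\wedge d\theta\ne0$. At all other points $\theta$ is locally constant and $\tilde r=\kappa(r)$. So the critical points of $V$ outside $\mathcal P$ are those of $r$, and they are nondegenerate with the same indices. Lemma 1 completes the proof. ∎

## 5. Unlimited Gain Ratios

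### 5.1 Lower Bound

When one gain dominates, a sublevel set of $V$ flattens onto one of the two surfaces. The singular points must then account for the topology of that surface and of its exterior.

**Proposition 3.** *For every description there is $\varrho_0$ with the following property. If $k_{\max}/k_{\min}>\varrho_0$ and all singular points are hyperbolic, then $|\mathcal C|\ge2s+1$ for a closed path and $|\mathcal C|\ge2s$ for a long path.*

*Proof.* By Lemma 4 it suffices to treat closed paths. We may assume that $k_1>k_2$ and that $\mathcal C$ is finite. Fix a closed round ball $B$ with $\mathcal P$ in its interior.

The restriction of $\phi_2$ to the surface $\{\phi_1=0\}$ is proper, so its critical values form a closed set of measure zero. Choose $R'>R>\max_B\|\phi\|$ such that no critical value has modulus in $[R,R']$. Let $\Sigma$ be the component of $\{\phi_1=0,\ |\phi_2|\le R\}$ containing $\mathcal P$, and define $\Sigma'$ in the same way using $R'$.

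Then $\Sigma$ is a compact connected orientable surface, and $\Sigma'$ is $\Sigma$ with a collar added along its boundary. Moreover, $\partial\Sigma\cap B=\emptyset$. The curve $\mathcal P$ separates $\Sigma$ according to the sign of $\phi_2$.

The flow of $n_1/\|n_1\|^2$ gives coordinates $(\zeta,u)\in\Sigma'\times[-a,a]$ in which $\phi_1=u$. Put $\epsilon=\sqrt{k_2/k_1}$ and $u=\epsilon v$. For small $\epsilon$,

$$2V/k_2=G_\epsilon(\zeta,v):=v^2+\phi_2(\zeta,\epsilon v)^2\quad\text{on }\Sigma'\times[-R',R'].$$

As $\epsilon\to0$, the functions $G_\epsilon$ converge smoothly to $G_0=v^2+\phi_2(\zeta,0)^2$. On the boundary of the domain, $G_0\ge R'^2$. Also, $R^2$ is a regular value of $G_0$, and $\{G_0\le R^2\}$ is a thickening of $\Sigma$.

For all small $\epsilon$, the set $W=\{G_\epsilon\le R^2\}$ is therefore isotopic to this thickening by an isotopy fixing $\mathcal P$. It lies in the interior of the coordinate domain, so it is a component of a sublevel set of $V$. A slight change of level makes the level regular everywhere without changing the isotopy class of $W$.

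By (5) and Lemma 5 in the Appendix,

$$c_2\ge\dim H_2(\Sigma,\mathcal P)+\mathfrak g(E(\Sigma))\ge s+1.$$

Now (4) gives $|\mathcal C|\ge2s+1$. ∎

### 5.2 One Design for All Gains

Both extremes of the gain ratio must be handled, and no further singular points may appear in between. We achieve this by taking both surfaces to be small perturbations of one optimal surface.

**Proposition 4.** *There is a description such that, for all $k_1,k_2>0$, the singular set consists of exactly $2s$ saddles for a long path, or $2s+1$ saddles for a closed path.*

*Proof.* By Lemma 4 it suffices to treat long paths. Let $S$ attain the minimum in (3), and let $p$ be its genus. We may assume that, outside a ball, $\mathcal P$ is the $z$-axis and $S$ is the plane $x=0$. Write $S_0=S\setminus\{\infty\}$.

*Step 1: two auxiliary functions.* Decompose $X_+$ as in (2). After an isotopy, the 1- and 2-handles avoid the part of the collar lying over a disc around $\infty$. Take a large cube $Q=[-a,a]^3$ containing them.

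A collar of $S_0\cap Q$, together with these handles, has a disc as its upper boundary. The rest of $X_+\cap Q$ is bounded by this disc, a lateral annulus, and a face $|x|=a$. By Alexander's theorem it is a ball, hence a product between the disc and the face. The same holds for $X_-$.

These two decompositions give a Morse function $f:\mathbb R^3\to\mathbb R$ that equals $x$ outside a compact set and has $S_0$ as its regular zero set. By (2), the critical points of $f^2$ outside $S_0$ are $s-2p$ points of index 1 and $s$ points of index 2.

The path cuts $S_0\cap Q$ into two surfaces, each with one boundary circle, whose genera add up to $p$. Each is a square with bands attached, and there are $2p$ bands in total. Hence there is a Morse function $h_0:S_0\to\mathbb R$ that equals $y$ outside a compact set, has $\mathcal P$ as its regular zero set, and has exactly $2p$ critical points, all of index 1. Extend it to a smooth function $h$ on $\mathbb R^3$ that equals $y$ outside a compact set. Enlarge $Q$ so that $(f,h)=(x,y)$ outside $Q$.

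*Step 2: the description.* Define

$$\phi_1=f+\epsilon h,\qquad\phi_2=f-\epsilon h. \tag{7}$$

Assumptions 1 and 2 hold for every $\epsilon>0$. Assumption 3 holds for small $\epsilon$, since $|f|+\|\nabla f\|$ is bounded away from zero on $Q$.

With $\lambda=(k_1-k_2)/(k_1+k_2)\in(-1,1)$, completing the square gives

$$\frac{2V}{k_1+k_2}=G:=u^2+\mu h^2,\qquad u=f+\nu h,$$

where $\nu=\lambda\epsilon$ and $\mu=(1-\lambda^2)\epsilon^2$. Thus $|\nu|<\epsilon$ and $0<\mu\le\epsilon^2$ *for all gains*. It suffices to count the critical points of $G$ outside $\mathcal P$ for all small $(\nu,\mu)$ with $\mu>0$. They are the solutions of

$$u\,du+\mu h\,dh=0. \tag{8}$$

Outside $\mathcal P$ we have $(u,\mu h)\ne(0,0)$, so (8) implies

$$df\wedge dh=du\wedge dh=0. \tag{9}$$

In particular, all these solutions lie in $Q$.

*Step 3: solutions near critical points of $f$.* At such a point $f\ne0$, and $G$ is a $C^2$-small perturbation of $f^2$. For small parameters, a fixed neighborhood contains exactly one critical point of $G$. It is nondegenerate and has the same index as for $f^2$.

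*Step 4: solutions near critical points of $h_0$.* At such a point $h\ne0$. Use coordinates $(u,\zeta)$, where $\zeta$ is a fixed pair of functions restricting to a chart on $S_0$. These coordinates depend smoothly on $\nu$. Since $\mu h\ne0$, equation (8) is equivalent to

$$u+\mu hh_u=0,\qquad h_\zeta=0.$$

This system is smooth in $(\nu,\mu)$, including at $\mu=0$. At $(\nu,\mu)=(0,0)$, its Jacobian is block triangular, with diagonal blocks $1$ and the Hessian of $h_0$. By the implicit function theorem, for small parameters it has exactly one solution in a fixed neighborhood. Half the Hessian of $G$ at that solution is

$$\begin{pmatrix}1+O(\mu)&O(\mu)\\O(\mu)&\mu hh_{\zeta\zeta}\end{pmatrix}.$$

The Schur complement of the upper left entry is $\mu(hh_{\zeta\zeta}+O(\mu))$. It has one positive and one negative eigenvalue. So the critical point is nondegenerate of index 1, however small $\mu>0$ is.

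*Step 5: no other solutions.* Suppose that, along a sequence $(\nu,\mu)\to0$, there are solutions outside $\mathcal P$ and outside the open neighborhoods chosen above. A subsequence converges to a point $\xi_*\in Q$, also outside those neighborhoods. By (8), $f\,df=0$ at $\xi_*$. Since $df\neq0$ there, $\xi_*\in S_0$. By (9), $\xi_*$ is a critical point of $h_0$, which is a contradiction.

For one sufficiently small $\epsilon$ and all gains, we therefore have $(s-2p)+2p=s$ singular points of index 1, $s$ of index 2, and no others. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give the values for limited $I$. An unlimited set contains ratios beyond the threshold $\varrho_0$ of any given description, so Propositions 3 and 4 give the other values. Convergence follows from Lemma 2. ∎

**Remark 1.** The surfaces in (7) meet at a small angle, but this is not essential for a closed path. The positive definite maps $(n_1n_1^\top+n_2n_2^\top)^{-1/2}$ on the normal planes are the normal derivatives of a diffeomorphism fixing $\mathcal P$. Composing $\phi$ with it makes $n_1,n_2$ orthonormal along $\mathcal P$ and leaves all counts unchanged.

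### 5.3 An Explicit Threshold

Proposition 2 shows that the threshold $\varrho_0$ must in general depend on the description. For the genus bound it can be expressed through the set $\mathcal E_\delta=\{\|\phi\|\le\delta\}$, which is used in [1] to prove local exponential convergence. Assumption 3 is not needed.

**Theorem 2.** *Let $\mathcal P$ be closed and let Assumptions 1 and 2 hold. Choose $\delta>0$ such that $\tau\ne0$ on $\mathcal E_\delta$, and a closed round ball $B$ with $\mathcal E_\delta$ in its interior. Put $M=\max_B\|\phi\|$. If*

$$k_{\max}/k_{\min}>(M/\delta)^2$$

*and all singular points are hyperbolic, then $|\mathcal C|\ge8g+1$.*

*Proof.* We may assume that $k_1>k_2$ and that $\mathcal C$ is finite. Choose a regular value $\ell$ of $V$ with $k_2M^2<2\ell<k_1\delta^2$. Set $W=\{V\le\ell\}$ and $L=\partial W$. Then $\phi$ maps $L$ to an ellipse whose semi-minor axis is less than $\delta$ and whose semi-major axis exceeds $M$.

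Let $\alpha_\pm$ be the ends of the minor axis. By Ehresmann's theorem, $\phi$ is a trivial circle bundle over the disc of radius $\delta$. Hence the fibers $\mathcal P_\pm=\phi^{-1}(\alpha_\pm)$ lie inside $B$ and are isotopic to $\mathcal P$ within $W$. Near the ends of the major axis, choose regular values $\beta_\pm$ of $\phi|_L$ with $\|\beta_\pm\|>M$. Their fibers, which may be empty, lie outside $B$.

These four points cut the ellipse into four arcs. The preimages of the arcs are compact orientable subsurfaces of $L$ with disjoint interiors. Each is bounded by one of $\mathcal P_\pm$ and by curves outside $B$.

Make such a subsurface transverse to $\partial B$, and surger it along innermost discs of $\partial B$ until it misses that sphere. Surgery does not increase genus, and the component containing $\mathcal P_\pm$ becomes a Seifert surface. So each of the four subsurfaces has a component of genus at least $g$.

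It follows that $H_1(L)$ has a subspace of dimension $8g$ on which the intersection form is nondegenerate and which is orthogonal to $[\mathcal P_+]$. Recall that $\dim H_1(W)\ge\frac12\dim H_1(L)$. There are two cases.

- If $[\mathcal P_+]=0$ in $H_1(L)$, then $[\mathcal P]=0$ in $H_1(W)$, and $\dim H_1(W)\ge4g$.
- If $[\mathcal P_+]\ne0$, then $\dim H_1(L)\ge8g+2$, and $\dim H_1(W)\ge4g+1$.

In both cases $\dim H_1(W,\mathcal P)\ge4g$. Lemma 3 gives $c_1\ge4g$ and $|\mathcal C|\ge8g+1$. ∎

## 6. Examples

The bounded path simulated in [1] is the intersection of two cylinders:

$$\phi_1=x^2+(z-\tfrac32)^2-1,\qquad\phi_2=y^2+z^2-4.$$

By Lemma 1, its singular points are $(0,\pm\sqrt7/2,\,3/2)$ and the points $(0,0,z)$ with

$$k_1(z-\tfrac12)(z-\tfrac32)(z-\tfrac52)+k_2z(z^2-4)=0.$$

For equal gains this cubic has one real root, which gives the three points reported in [1]. When either gain is sufficiently dominant it has three real roots, and there are five singular points. Here the increase is avoidable. The path lies on the graph $3z=x^2-y^2+21/4$, so it is unknotted. By Theorem 1, another description has a single singular point for all gains.

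For knotted paths an increase can be unavoidable. Nontrivial torus knots and two-bridge knots have $t=b=1$, and they are fibered and alternating respectively. Theorem 1 and Corollary 1 give the following minima for closed paths.

| Knot type | Limited ratios | Unlimited ratios |
|---|---|---|
| unknot | 1 | 1 |
| trefoil, figure-eight | 3 | 9 |
| two-bridge, genus $g\ge1$ | 3 | $8g+1$ |
| $(p,q)$ torus knot, $p,q\ge2$ | 3 | $4(p-1)(q-1)+1$ |

For the corresponding long paths, each entry is smaller by one. Opening a path does not always help, however. Morimoto, Sakuma and Yokota [14] found knots with $t=1$ and $b=2$. With limited ratios, such a knot needs three singular points as a closed path and four as a long path.

## 7. Conclusion

Under Assumptions 1–3, we have determined the least number of hyperbolic singular points of the 3D guiding vector field for closed and long paths and for any set of gain ratios. With limited ratios, the answer is a handle count for the exterior of the path. With unlimited ratios, it is a handle count for the exterior of a surface through the path, and the difference can be arbitrarily large. The optimal descriptions are smooth but are not given in closed form. We have not determined whether polynomial descriptions of closed paths attain the same minima.

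## Appendix

The surface in Proposition 3 may have boundary, whereas (3) involves only closed surfaces. We show that allowing boundary far from the path saves nothing.

We use Haken's lemma for discs, due to Casson and Gordon [12, Lemma 1.1]: *in a compact orientable irreducible 3-manifold with a Heegaard splitting, a properly embedded essential disc can be isotoped to meet the Heegaard surface in one circle.*

Cutting along such a disc $D$ cuts the handlebody along a disc and the compression body along a spanning annulus. This gives a Heegaard splitting of each component of the cut manifold $X|D$. Hence

$$\mathfrak g(X|D)\le\mathfrak g(X),\quad\text{with strict inequality if }D\text{ does not separate its component of }X. \tag{10}$$

An inessential disc cuts off a ball, so (10) holds for it too.

**Lemma 5.** *Let $\mathcal P$ be a knot in the interior of a closed round ball $B$. Let $\Sigma\subset S^3$ be a compact connected orientable surface that contains $\mathcal P$ as a separating curve and satisfies $\partial\Sigma\cap B=\emptyset$. Then*

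$$\mathfrak g(E(\Sigma))+\dim H_2(\Sigma,\mathcal P)\ge s+1.$$

*Proof.* Put $\iota(\Sigma)=1$ if $[\mathcal P]=0$ in $H_1(\Sigma)$, and $\iota(\Sigma)=0$ otherwise. The exact sequence of the pair gives $\dim H_2(\Sigma,\mathcal P)\ge\iota(\Sigma)$. Make $\Sigma$ transverse to $\partial B$. We prove

$$\mathfrak g(E(\Sigma))+\iota(\Sigma)\ge s+1 \tag{11}$$

by induction on the number of circles in $\Sigma\cap\partial B$.

If there are none, then $\Sigma\subset B$, so $\Sigma$ is closed and $\iota(\Sigma)=1$. In this case (11) follows from (3).

Otherwise, take an innermost disc $D\subset\partial B$ and surger $\Sigma$ along it, obtaining $\widetilde\Sigma$. Let $\Sigma_1$ be the component of $\widetilde\Sigma$ containing $\mathcal P$. It satisfies the hypotheses and meets $\partial B$ in fewer circles. It suffices to show that the left side of (11) is no larger for $\Sigma_1$ than for $\Sigma$.

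*The surgery.* Since $\Sigma$ is connected, every component of $E(\Sigma)$ is irreducible by Alexander's theorem. The manifold $E(\widetilde\Sigma)$ is obtained from $E(\Sigma)|D$ by attaching a 2-handle, namely the region between the two copies of $D$. Therefore

$$\mathfrak g(E(\widetilde\Sigma))\le\mathfrak g(E(\Sigma)|D)\le\mathfrak g(E(\Sigma)). \tag{12}$$

*Discarding a component.* Suppose $\widetilde\Sigma$ has a second component $\Sigma_2$. If $\Sigma_2$ has boundary, its regular neighborhood is a handlebody. Filling this neighborhood back in adds only 2-handles and a 3-handle.

If $\Sigma_2$ is closed, let $Y$ be the region it bounds that misses $\Sigma_1$. Then $E(\widetilde\Sigma)\cong E_0\sqcup Y$, and $E(\Sigma_1)$ is obtained by gluing $Y$ to $E_0$ along $\partial Y$. By (2), this adds at most $\mathfrak g(Y)$ 1-handles to a decomposition of $E_0$. In every case,

$$\mathfrak g(E(\Sigma_1))\le\mathfrak g(E(\widetilde\Sigma)). \tag{13}$$

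*The term $\iota$.* By (12) and (13), only the case $\iota(\Sigma)=0$, $\iota(\Sigma_1)=1$ remains. Then $\mathcal P$ is null-homologous in $\Sigma\cup D$ but not in $\Sigma$, so $[\partial D]\ne0$ in $H_1(\Sigma)$. Hence $H_2(\Sigma\cup D)\cong H_2(\Sigma)$.

By Alexander duality, the complements of $\Sigma$ and $\Sigma\cup D$ have equally many components. Thus $D$ does not separate its component of $E(\Sigma)$. By (10), the second inequality in (12) is strict, which compensates for the increase in $\iota$. ∎
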